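# Deconvolution with Arbitrary Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal rates for recovering a density from contaminated data are known when the characteristic function of the error has a prescribed shape. We treat every known error distribution on $\mathbb R^d$, with no condition on its moments, smoothness or Fourier zeros. The unknown density has $m$ bounded derivatives and tails $O(|x|^{-j})$, and the loss is weighted $L_p$ ($1\le p\le\infty$). Finite-sample lower and upper bounds are given in terms of an explicit local power spectrum of the error, which replaces the squared modulus of its characteristic function. The bounds attach an index $b\in[d,\infty]$ to each error distribution. For every integer $j>d$, a polynomial rate is attainable if and only if $b<\infty$. The optimal exponent is at most $m/(2m+b)$ and tends to this value as $j\to\infty$. A similar formula holds for logarithmic rates.

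*Abbreviated title.* Arbitrary Errors.

*AMS subject classification.* Primary 62G20. Secondary 62G07.

*Key words and phrases.* Deconvolution, local power spectrum, Wiener's lemma, $L_p$-norm, global rates of convergence, minimax risks.

## 1. Introduction

Suppose that the density $f$ of independent vectors $X_1,\dots,X_n\in\mathbb R^d$ is to be estimated from

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors are independent of each other and of the $X_i$, with known distribution $F$ and characteristic function $\phi$. If $f$ has $m$ bounded derivatives, the deconvolution kernel estimator with frequency cutoff $T$ has pointwise error at most of order

$$T^{-m}+\Big(\frac1n\int_{|t|\le T}\frac{dt}{|\phi(t)|^2}\Big)^{1/2}.\tag{1.1}$$

Carroll and Hall (1988) and Fan (1991) showed that (1.1) gives the optimal rate when $\phi$ has no zeros and decays regularly. Fan (1992) obtained the weighted $L_p$ rates for supersmooth errors, under an additional tail condition on $F$. He stressed that these rates involve $F$ only through the decay of $\phi$. Since they are logarithmic, he went on to ask when deconvolution is feasible.

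Later work has enlarged the list of admissible shapes for $\phi$. Comte and Lacour (2013) treat multivariate errors, and Delaigle and Meister (2008) heteroscedastic ones. Hall and Meister (2007) allow periodic zeros. Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) obtain optimal rates for families of errors with an exponential moment whose Fourier zeros lie on finitely many arithmetic progressions. For a general error, the theory of Donoho and Liu (1991) expresses the pointwise risk through a Hellinger modulus. This leaves an infinite-dimensional extremal problem to be solved for each $F$.

We ask for a formula that applies to all errors. Our answer is to keep (1.1) and replace $|\phi(t)|^2=|Ee^{it\cdot\varepsilon}|^2$ by the *local power spectrum*

$$J(t)=E\,\big|E(e^{it\cdot\varepsilon}\mid \varepsilon+LZ)\big|^2.\tag{1.2}$$

Here $Z$ is an auxiliary random vector and $L$ is a small power of $T$. Thus the characteristic function is computed given the rough location of the error, and its squared modulus is then averaged.

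For densities with tails $O(|x|^{-j})$, where $j>d$ is an integer, this substitution decides whether a polynomial rate is attainable. In the limit $j\to\infty$ it also gives the exact exponent of the polynomial or logarithmic rate. The error may be discrete, singular or heavy-tailed, and $\phi$ may have any zero set.

Section 2 gives finite-sample bounds, and section 3 derives the feasibility criterion and the exponents. Examples are in section 4 and further remarks in section 5. Section 6 contains the proofs.

## 2. Optimal Global Rates

In this section the errors may have different known distributions $F_1,\dots,F_n$, which may also change with $n$.

Fix an integer $m\ge1$ and $B>0$. For a function $\mathcal E$, let $\mathcal C(\mathcal E)$ consist of the $m$ times continuously differentiable densities $f\le\mathcal E$ whose partial derivatives of order $m$ are bounded by $B$. Let $w$ be a probability density that is bounded away from zero on some ball $B_0$. Put $\|u\|_{wp}=(\int|u|^pw)^{1/p}$, with the supremum norm for $p=\infty$, and

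$$\mathcal R_n(\mathcal E)=\inf_{\hat f}\sup_{f\in\mathcal C(\mathcal E)}E_f\|\hat f-f\|_{wp}.$$

Write $\langle x\rangle=1+|x|$. When $\mathcal E=A\langle x\rangle^{-j}$ for an integer $j>d$, we use the notation $\mathcal C_j$ and $\mathcal R_n(j)$. To keep the class nontrivial, fix a smooth compactly supported density $f_*$ with $m$th derivatives bounded by $B/2$, and assume that $A\ge1+\sup\langle x\rangle^jf_*(x)$.

For each integer $k\ge4d+4$, fix a symmetric continuous density $q$ as follows.

**Condition 1:**

- $q(x)\langle x\rangle^{k}$ is bounded away from zero and infinity.
- The characteristic function of $q$ vanishes for $|t|\ge1$.

For example, convolve a multiple of $\langle x\rangle^{-k}$ with a symmetric Schwartz density whose Fourier transform is supported in the unit ball. Let $Z\sim q$ be independent of the errors. For $L\ge1$ define

$$J_{k,L}(t)=\frac1n\sum_{i=1}^nE\big|E(e^{it\cdot\varepsilon_i}\mid\varepsilon_i+LZ)\big|^2,\qquad V_{k,L}(T)=\int_{|t|\le T}\frac{dt}{J_{k,L}(t)}.$$

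The function $J_{k,L}$ is continuous and takes values in $[0,1]$.

The positive constants $c,C,T_0$ in Theorems 1 and 2 may depend on $d,m,B,A,w,j,k$ and $q$. **They do not depend on $n,L,T,p$ or the error distributions.** We begin with the lower bound.

**Theorem 1.** *Let $k\ge4d+4$ and $d<j\le k$. For all error distributions and all $n\ge1$, $L\ge1$, $T\ge T_0$ and $1\le p\le\infty$,*

$$\mathcal R_n(j)\ge\frac{c}{L^{k}\log T}\,\min\Big\{T^{-m},\Big(\frac{V_{k,L}(T)}n\Big)^{1/2}\Big\}.\tag{2.1}$$

*Moreover, for every $t$ with $J_{k,L}(t)\le1/4$,*

$$\mathcal R_n(j)\ge cL^{-k}\min\big\{\langle t\rangle^{-m},(nJ_{k,L}(t))^{-1/2}\big\}.\tag{2.2}$$

The reason for the appearance of $J_{k,L}(t)$ is simple. For $|t|\ge1/L$, it is the sum of the Fisher informations per observation in two one-dimensional subproblems, which tilt the density of $LZ$ by $\cos(t\cdot x)$ and by $\sin(t\cdot x)$. The harder point is that these subproblems also control all other perturbations.

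**Theorem 2.** *Let $k\ge4d+4$. For all error distributions and all $n\ge1$, $L\ge1$, $T\ge T_0$ and $1\le p\le\infty$, the following hold. If $j\ge k$, then*

$$\mathcal R_n(j)\le C\Big\{T^{-m}+\Big(\frac{V_{k,L}(T)\log T}n\Big)^{1/2}+\frac{T^d}{L^{j-d-1}}\Big\}.\tag{2.3}$$

*For every $j>d$,*

$$\mathcal R_n(j)\le C\Big\{T^{-m}+V_{k,L}(T)\Big(\frac{\log T}n\Big)^{1/2}+\frac{T^d}{L^{1/2}}\Big\}.\tag{2.4}$$

The proof never divides by $\phi$. It divides by the Fourier transform of the perturbation, at frequencies where that transform is nearly constant. This is why no assumption on the errors is needed.

**Remark 1.** Suppose that $V_{k,L}(T)$ has the same order at $L=1$ and at $L=T^{(m+d)/(k-d-1)}$. If $T^{2m}V_{k,1}(T)\asymp n$, then (2.1) and (2.3) show that $\mathcal R_n(k)$ equals $T^{-m}$ up to powers of $\log T$. The next section makes no such supposition.

## 3. Feasibility and the Optimal Exponent

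Now let the errors have one fixed distribution $F$, so that $J_{k,L}$ does not depend on $n$. Let $V_k^*(T)$ be $V_{k,L}(T)$ evaluated at $L=T^{1/k^2}$, and put

$$b_k=\limsup_{T\to\infty}\frac{\log V_k^*(T)}{\log T},\qquad \beta_k=\limsup_{T\to\infty}\frac{\log\log V_k^*(T)}{\log T}.$$

The two *indices* of $F$ are

$$b=\inf_{k\ge4d+4}b_k\in[d,\infty],\qquad\beta=\inf_{k\ge4d+4}\beta_k\in[0,\infty].$$

The optimal polynomial and logarithmic exponents on $\mathcal C_j$ are

$$a_j=\liminf_{n\to\infty}\frac{-\log\mathcal R_n(j)}{\log n},\qquad a_j^*=\liminf_{n\to\infty}\frac{-\log\mathcal R_n(j)}{\log\log n}.$$

Define $a(\mathcal E)$ from $\mathcal R_n(\mathcal E)$ in the same way as $a_j$. Call $\mathcal E$ *rapidly decreasing* if $\langle x\rangle^j\mathcal E(x)$ is bounded for every $j$. We use the conventions $m/\infty=0$ and $m/0=\infty$.

**Theorem 3.** *Let $F$ be any probability distribution on $\mathbb R^d$, and let $1\le p\le\infty$.*

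*(i) For every integer $j>d$, we have $a_j>0$ if and only if $b<\infty$.*

*(ii) For every integer $j>d$, we have $a_j\le m/(2m+b)$ and $a_j^*\le m/\beta$. Furthermore,*

$$\lim_{j\to\infty}a_j=\frac m{2m+b},\qquad\lim_{j\to\infty}a_j^*=\frac m\beta .$$

*(iii) There is a rapidly decreasing $\mathcal E_0$, depending on $F$ and the other fixed parameters, such that $a(\mathcal E)=m/(2m+b)$ for every rapidly decreasing $\mathcal E\ge\mathcal E_0$.*

In particular, the indices do not depend on the densities chosen in Condition 1. In the limit of many moments, every error for which a polynomial rate exists has the exponent of an ordinary smooth error of order $(b-d)/2$. The same order serves for all $m$ and $p$.

## 4. Examples

The following lemma compares the local power spectrum with $\phi$.

**Lemma 1.** *For identically distributed errors, $J_{k,L}(t)\ge|\phi(t)|^2$, and $J_{k,L}(t)\ge|\phi(s)|^2/4$ whenever $|s-t|\le c/L$. If $\phi$ is $k$ times continuously differentiable on $|s-t|\le2$, then*

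$$J_{k,L}(t)\le C\max_{|\alpha|\le k}\ \sup_{|s-t|\le2}|\partial^\alpha\phi(s)|^2.$$

*Here $C$ depends on $F$ only through an upper bound for a median of $|\varepsilon|$.*

**Example 1 (classical errors).** If $\phi(t)=(1+|t|^2)^{-\gamma/2}$, Lemma 1 gives $J_{k,L}(t)\asymp\langle t\rangle^{-2\gamma}$, so $b=2\gamma+d$. For the uniform distribution on $[-1,1]$, it gives $cL^{-2}\langle t\rangle^{-2}\le J_{k,L}(t)\le C\langle t\rangle^{-2}$, so $b=3$.

Univariate normal and Cauchy errors have $\beta=2$ and $\beta=1$. For these, (2.2) with $L=1$ and (2.4) with $L\to\infty$ return Fan's exact order $(\log n)^{-m/\beta}$ on every $\mathcal C_j$.

**Example 2 (small noise).** Let $F=N(0,\sigma^2I)$, where $\sigma\le1$ may depend on $n$. Lemma 1 gives

$$e^{-\sigma^2|t|^2}\le J_{k,L}(t)\le Ce^{-c\sigma^2|t|^2}.$$

For $j\ge4d+4$, Theorems 1 and 2 then give the risk $n^{-m/(2m+d)}+\sigma^m$, up to powers of $\log n$. This is the effect of the noise level studied by Fan (1992).

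**Example 3 (a rough error that is not feasible).** The centered Cantor distribution has $\phi(t)=\prod_{\nu\ge1}\cos(t/3^\nu)$, which does not tend to zero. Put $t_i=3^i\pi/2$. For complex $|z|\le4$ and $\nu\le i$,

$$|\cos((t_i+z)/3^\nu)|=|\sin(z/3^\nu)|\le C3^{-\nu}.$$

The remaining factors have a bounded product. Cauchy's estimates and Lemma 1 give $J_{k,L}(t)\le C^i3^{-i^2}$ for $|t-t_i|\le1$. Hence $b=\infty$, and no polynomial rate is attainable on any $\mathcal C_j$.

**Example 4 (supersmooth errors with a prescribed index).** For every $\gamma>0$, section 6.6 constructs a distribution on $\mathbb R$ such that

$$\tfrac14e^{-t^2/2}\le|\phi(t)|\le\tfrac54e^{-t^2/2}\quad\text{for all }t,\qquad V_{k,L}(T)\asymp T^{1+\gamma}\tag{4.1}$$

as $T\to\infty$, uniformly in $1\le L\le T$. Thus $b=1+\gamma$. On each $\mathcal C_j$ with $j\ge\max(8,m+3)$, Remark 1 gives the risk $n^{-m/(2m+1+\gamma)}$ up to logarithms. So the order of magnitude of $|\phi|$ cannot replace (1.2).

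## 5. Further Remarks

On a fixed class $\mathcal C_j$, Theorem 3 decides feasibility but does not always identify the exponent. Some dependence on $j$ is real. For the $\mu$-fold convolution of a uniform error, Goldenshluger and Kim (2021) show that the pointwise rate deteriorates when $j<2\mu-1$. For the errors they cover, their results and those of Belomestny and Goldenshluger (2021) are finer than ours at fixed $j$.

The class in Fan (1992) has no tail restriction. Theorem 1 applies to it, but Theorem 2 does not. For a prescribed very light envelope the situation is reversed, since analytic continuation becomes available; see Meister (2007).

Several tools below are borrowed. The division step is a local form of Wiener's lemma. The selection of frequencies uses a Peetre-type maximal function and resembles the good-interval argument of Kovrijkine (2001). Obtaining linear estimators by duality follows the idea of Donoho and Liu (1991); we do not study their computation. Fisher information for local tilts was used in Gaussian deconvolution by Wager (2015).

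## 6. Proofs

### 6.1. Preliminaries

Write $\hat u(t)=\int e^{it\cdot x}u(x)dx$, $e_t(x)=e^{-it\cdot x}$ and $v_L(x)=L^{-d}v(x/L)$. The Fourier transform of $v_Le_t$ at $s$ is then $\hat v(L(s-t))$.

Fix a smooth even function $0\le\chi\le1$, equal to one on $|t|\le1$ and compactly supported in $|t|<2$. Define $\psi$ by $\hat\psi=\chi$. Abbreviate $J=J_{k,L}$ and $V=V_{k,L}(T)$.

Let $g_i=q_L*F_i>0$ be the density of $\varepsilon_i+LZ$, and define

$$Q(u)=\frac1n\sum_{i=1}^n\int\frac{|u*F_i|^2}{g_i}.$$

Bayes' formula gives

$$J(t)=Q(q_Le_t).\tag{6.1}$$

By Condition 1, $q_L(y+x)\le C\langle x/L\rangle^kq_L(y)$. Convolution with $F_i$ preserves this inequality, so

$$g_i(y+x)\le C\langle x/L\rangle^kg_i(y)\quad\text{for all }x,y.\tag{6.2}$$

Translation by $x$ therefore multiplies $Q^{1/2}$ by at most $C\langle x/L\rangle^{k/2}$. Minkowski's inequality yields

$$Q((v_Le_t)*u)^{1/2}\le C\,Q(u)^{1/2}\int|v(x)|\langle x\rangle^{k/2}dx.\tag{6.3}$$

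For $h=u*F_i$, Plancherel's theorem gives

$$\int|((\psi_Le_t)*h)(y)|^2dt=(2\pi)^d\int\psi_L(x)^2|h(y-x)|^2dx.$$

Divide by $g_i(y)$, integrate in $y$, apply (6.2) and average over $i$. The result is

$$\int Q((\psi_Le_t)*u)\,dt\le CL^{-d}Q(u).\tag{6.4}$$

### 6.2. Proof of Theorem 1

Put $\delta=c_1L^{d-k}$, with $c_1$ small. Let $S$ be a real trigonometric sum with frequencies in $|t|\le T$, where $T\ge1$. Assume that $\int q_LS=0$ and $\|S\|_\infty\le T^{-m}$, and define the density

$$f_S=(1-\delta)f_*+\delta q_L(1+S).$$

Since $q_L\le CL^{k-d}\langle x\rangle^{-k}$, we have $f_S\le f_*+\langle x\rangle^{-k}$. The functions $q_L$ and $q_LS$ have spectra in the balls of radii $1$ and $T+1$. Bernstein's inequality for band-limited functions therefore bounds their $m$th derivatives by $C$. For small $c_1$, the $m$th derivatives of $f_S$ are at most $3B/4$, and $f_S\in\mathcal C_j$.

Let $P_S$ be the law of the sample under $f_S$, and let $P_0$ correspond to $S=0$. Under $P_0$, the density of $Y_i$ is at least $\delta g_i$. Bounding each Kullback–Leibler divergence by the $\chi^2$-distance gives

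$$KL(P_S,P_0)\le nQ(q_LS).\tag{6.5}$$

Also $q_L\ge cL^{-d}$ on $B_0$, so for every $p$,

$$\|f_S-f_{S'}\|_{wp}\ge cL^{-k}\int_{B_0}|S-S'|.\tag{6.6}$$

*One frequency.* Suppose that $J(t)\le1/4$, and put $\mu=\hat q(Lt)$. By (6.1),

$$0\le Q(q_L(e_t-\mu))=J(t)-\mu^2.$$

Thus $1/2\le|e_t-\mu|\le3/2$. Either the real or the imaginary part of $e_t-\mu$, say $S$, satisfies

$$\int_{B_0}|S|\ge c,\qquad\int q_LS=0,\qquad Q(q_LS)\le J(t).$$

Take $\eta=c\min\{\langle t\rangle^{-m},(nJ(t))^{-1/2}\}$. By (6.5) and Pinsker's inequality, $P_{\eta S}$ and $P_0$ are at total variation distance at most $1/2$. Le Cam's two-point bound and (6.6) prove (2.2).

*Selection of many frequencies.* If $J$ vanishes somewhere in $|t|\le T$, then (2.2) implies (2.1). So assume that it does not.

Choose $\Delta\ge1$ such that every finite $\Delta$-separated set of frequencies satisfies

$$\int_{B_0}\Big|\sum_lz_le_{t_l}\Big|^2\ge c\sum_l|z_l|^2.\tag{6.7}$$

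To see that this is possible, insert a nonzero smooth function $0\le\zeta\le1$ supported in $B_0$ and expand the square. For large $\Delta$, the absolute off-diagonal row sums are at most $\hat\zeta(0)/2$.

By averaging over translates, some translate of $\Delta\mathbb Z^d$ meets $|t|\le T$ in points $t_1,t_2,\dots$ with $\sum_l1/J(t_l)\ge\Delta^{-d}V$. There are at most $CT^d$ such points. Order them by increasing $J$. Since $\sum_l1/l\le C\log T$, there is an $M$ such that $\lambda=J(t_M)$ satisfies

$$M/\lambda\ge cV/\log T.\tag{6.8}$$

Let $M_0$ be a large constant. If $M\le M_0$, then $V\ge cT^d$ implies $\lambda\le1/4$ for $T\ge T_0$. In this case (2.2) at $t_M$ gives (2.1).

Suppose that $M>M_0$. At most $2^d$ of the points have all coordinates in $(-\Delta,\Delta)$. Hence one of the $2d$ half-spaces $\{\pm t^{(i)}\ge\Delta\}$ contains at least $M/(4d)$ of $t_1,\dots,t_M$. Keep only these points, and again call their number $M$. Then (6.8) persists with a smaller $c$, the set $\{\pm t_l\}$ is $\Delta$-separated, and $\hat q(Lt_l)=0$.

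*The testing problem.* For $\theta\in\{-1,1\}^M$, let $S_\theta=\sum_l\theta_l\cos(t_l\cdot x)$. For random signs, the mean of $Q(q_LS_\theta)$ is at most $M\lambda$.

Also $|S_\theta|\le|\sum_l\theta_le_{t_l-t_1}|$, and the last sum is a periodic trigonometric polynomial of degree at most $2T$ in each variable. By the Salem–Zygmund inequality (Kahane (1985), Chapter 6), its supremum is at most $C(M\log T)^{1/2}$ with probability at least $3/4$. Together with Markov's inequality, this shows that at least half of all sign vectors satisfy

$$\|S_\theta\|_\infty\le C(M\log T)^{1/2},\qquad Q(q_LS_\theta)\le4M\lambda.$$

A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. We can thus select a set $\Theta$ of at least $e^{M/8}/2$ vectors satisfying both bounds, with pairwise distances at least $M/4$. For distinct $\theta,\theta'\in\Theta$, (6.7) gives

$$\int_{B_0}|S_\theta-S_{\theta'}|\ge\frac{cM}{\|S_\theta-S_{\theta'}\|_\infty}\ge c\Big(\frac M{\log T}\Big)^{1/2}.$$

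Use the densities $f_{\eta S_\theta}$, $\theta\in\Theta$, with

$$\eta=c_2\min\{T^{-m}(M\log T)^{-1/2},(n\lambda)^{-1/2}\}.$$

By (6.5), $KL(P_{\eta S_\theta},P_0)\le4c_2^2M$. Fano's inequality bounds the average error of any test from below by

$$1-\frac{4c_2^2M+\log2}{\log|\Theta|}.$$

This is at least $1/2$ for small $c_2$ and large $M_0$. By (6.6), the risk is at least $cL^{-k}\eta(M/\log T)^{1/2}$. Inserting (6.8) proves (2.1). ∎

### 6.3. Proof of Theorem 2

We may assume that $V<\infty$. Put $N(u)=\sup\langle x\rangle^j|u(x)|$. The main step is the following stability estimate.

**Lemma 2.** *Let $N(u)<\infty$ and $T\ge T_0$. If $j\ge k$, then*

$$\int_{|t|\le T/2}|\hat u|\le CT^dL^{d+1-j}N(u)+C\,(L^{-d}VQ(u))^{1/2}.\tag{6.9}$$

*For every $j>d$,*

$$\int_{|t|\le T/2}|\hat u|\le CT^dL^{-1/2}N(u)+\frac Vn\sum_i\|u*F_i\|_1.\tag{6.10}$$

*Proof of (6.9).* By homogeneity, assume that $N(u)=1$. Put $\nu=j-d-1$ and $r=\lfloor k/2\rfloor+d+1$. Then $r\le\nu$, and all derivatives of $\hat u$ of order at most $\nu$ are continuous and bounded by $C$.

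Call $t$ *flat* if $\hat u(t)\ne0$ and, for all $|s-t|\le2/L$ and $|\alpha|\le r$,

$$|\hat u(s)|\ge|\hat u(t)|/3,\qquad|\partial^\alpha\hat u(s)|\le3L^{|\alpha|}|\hat u(t)|.$$

Let $G$ be the set of flat points.

For $t\in G$, define $v$ by

$$\hat v(s)=\frac{\hat u(t)\chi(s)}{\hat u(t+s/L)}.$$

This function is supported in $|s|<2$, and its derivatives up to order $r$ are bounded by $C$. Hence $|v|\le C\langle x\rangle^{-r}$, and $\int|v|\langle x\rangle^{k/2}\le C$. The same integral is finite for $q$, since $k>2d$. Comparing Fourier transforms shows that

$$\hat u(t)\,q_Le_t=(q_Le_t)*(v_Le_t)*(\psi_Le_t)*u.$$

By (6.1) and two applications of (6.3),

$$|\hat u(t)|^2J(t)\le CQ((\psi_Le_t)*u).$$

Integrating and using (6.4), we obtain

$$\int_G|\hat u|^2J\le CL^{-d}Q(u).\tag{6.11}$$

We now show that the flat points control the others. Let $\ell=D/L$, where the constant $D\ge3$ will be chosen below. Fix $|t|\le T/2$ with $|\hat u(t)|\ge\ell^\nu$, and let $t^*$ maximize $|\hat u(s)|2^{-|s-t|/\ell}$ over $s\in\mathbb R^d$. Then

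$$|\hat u(t)|\le2^{-|t^*-t|/\ell}|\hat u(t^*)|,\qquad\sup_{|s-t^*|\le\ell}|\hat u(s)|\le2|\hat u(t^*)|.\tag{6.12}$$

On any ball of radius $\ell$, Taylor's formula and equivalence of norms on polynomials give

$$\ell^{|\alpha|}\sup|\partial^\alpha\hat u|\le C(\sup|\hat u|+\ell^\nu),\qquad|\alpha|\le\nu.$$

Apply this on $|s-t^*|\le\ell$. Since $\ell^\nu\le|\hat u(t^*)|$, we get

$$|\partial^\alpha\hat u(s)|\le C(L/D)^{|\alpha|}|\hat u(t^*)|,$$

with $C$ independent of $D$. Choose $D$ so large that, on $|s-t^*|\le3/L$,

$$|\hat u(s)-\hat u(t^*)|\le\tfrac12|\hat u(t^*)|,\qquad|\partial^\alpha\hat u(s)|\le L^{|\alpha|}|\hat u(t^*)|\quad(1\le|\alpha|\le r).$$

Every point of the ball $|s-t^*|\le1/L$ is then flat.

By (6.12), $|t^*-t|\le\ell\log_2(C\ell^{-\nu})\le C$. So this ball lies in $G_T=G\cap\{|s|\le T\}$ when $T\ge T_0$. Averaging over the ball and using (6.12) gives

$$|\hat u(t)|\le\ell^\nu+CL^d\int_{G_T}2^{-|s-t|/\ell}|\hat u(s)|\,ds.$$

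This also holds trivially when $|\hat u(t)|<\ell^\nu$. Integration in $t$ yields

$$\int_{|t|\le T/2}|\hat u|\le CT^dL^{-\nu}+C\int_{G_T}|\hat u|.$$

The Cauchy–Schwarz inequality and (6.11) now prove (6.9).

*Proof of (6.10).* Again let $N(u)=1$. Since $\|\psi_L(\cdot-y)-\psi_L\|_1\le C(|y|/L)^{1/2}$ and $j\ge d+1$,

$$\|u*(\psi_Le_t)-\hat u(t)\psi_Le_t\|_1\le CL^{-1/2}.$$

Convolve the function inside this norm with $h_i=(q_Le_t)*F_i$. We have $h_i*(\psi_Le_t)=h_i$ and $\|u*h_i\|_1\le\|u*F_i\|_1$. Therefore

$$|\hat u(t)|\,\|h_i\|_1\le\|u*F_i\|_1+CL^{-1/2}\|h_i\|_1.$$

Because $|h_i|\le g_i$, the average of $\|h_i\|_1$ over $i$ is at least $J(t)$. Average the last display over $i$, divide by the average of $\|h_i\|_1$, and integrate in $t$. This proves (6.10). ∎

*Construction of the estimator.* Let $K=\psi_{4/T}$. All moments of $\psi$ of positive order vanish, so $\|K*f-f\|_\infty\le CT^{-m}$ on $\mathcal C_j$. Also,

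$$|K*u(x)|\le\int_{|t|\le T/2}|\hat u|.$$

Fix $x$, and regard $K*u(x)$ as a linear functional of the tuple $(u,u*F_1,\dots,u*F_n)$, for real $u$. By (6.9) and the Hahn–Banach theorem, it extends with the same bound to the product of $\{u:N(u)<\infty\}$ and the Hilbert space $\bigoplus_iL_2(1/g_i)$. Representing the Hilbert component gives functions $\kappa_i$ such that

$$\Big|K*u(x)-\frac1n\sum_i\int\kappa_i\,(u*F_i)\Big|\le CT^dL^{d+1-j}N(u),\qquad\frac1n\sum_i\int\kappa_i^2g_i\le CL^{-d}V.$$

For $f\in\mathcal C_j$ with $j\ge k$, we have $f\le CL^dq_L$, and hence $f*F_i\le CL^dg_i$. It follows that

$$\frac1n\sum_iE_f\kappa_i(Y_i)^2\le U,\qquad U=CV.$$

Truncate each $\kappa_i$ at $\pm\tau$, where $\tau=(nU/\log T)^{1/2}$, and average the truncated values at the $Y_i$. Truncation changes the mean by at most $U/\tau=(U\log T/n)^{1/2}$. By Bernstein's inequality for independent bounded variables, the average differs from its mean by more than $C(U\log T/n)^{1/2}$ with probability at most $T^{-2md-m}$.

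Apply this construction on a grid of mesh $T^{-m}$ in $[-T^m,T^m]^d$, which has at most $CT^{2md}$ points. Clip the estimates to $[0,A]$. Use the nearest grid value inside the cube and zero outside.

The members of $\mathcal C_j$ are uniformly Lipschitz and are at most $AT^{-m}$ outside the cube. A union bound therefore proves (2.3) for the supremum norm, and hence for every $p$.

For (2.4), use (6.10) and $\bigoplus_iL_1$ in the Hahn–Banach step. The bias term becomes $CT^dL^{-1/2}$, and $\|\kappa_i\|_\infty\le V$. The rest of the argument applies with $U=V^2$. ∎

### 6.4. Proof of Theorem 3

*Part (ii).* Fix $j$ and $k\ge\max(j,4d+4)$. If $0<b'<b_k$, there are arbitrarily large $T$ with $V_k^*(T)\ge T^{b'}$. For $n=\lfloor T^{2m+b'}\rfloor$, (2.1) gives

$$\mathcal R_n(j)\ge cT^{-m-1/k}/\log T.\tag{6.13}$$

Hence $a_j\le(m+1/k)/(2m+b_k)\le(m+1/k)/(2m+b)$.

Similarly, if $0<\beta'<\beta_k$, then (6.13) holds with $n=\lfloor\exp(T^{\beta'})\rfloor$ for arbitrarily large $T$. Hence $a_j^*\le(m+1/k)/\beta$. Letting $k\to\infty$ gives the two inequalities in (ii).

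Conversely, fix $k$ and let $j\ge d+1+(m+d)k^2$. With $L=T^{1/k^2}$, the last term of (2.3) is at most $T^{-m}$.

If $b'>b_k$, take $T=n^{1/(2m+b')}$. The risk is then $O(T^{-m}\sqrt{\log T})$, so $a_j\ge m/(2m+b_k)$.

If $\beta'>\beta_k$, take $T=(\log n)^{1/\beta'}$. Then $V_k^*(T)=n^{o(1)}$ and the risk is $O(T^{-m})$, so $a_j^*\ge m/\beta_k$.

Let $j\to\infty$ and then take the supremum over $k$ to obtain both limits.

*Part (i).* Necessity follows from (ii). If $b<\infty$, choose $k$ with $b_k<\infty$, and put $L=T^{2(m+d)}$. For large $T$,

$$V_{k,L}(T)\le V_{k,L}(L^{k^2})=V_k^*(L^{k^2})\le T^{C}.$$

Taking $T$ to be a sufficiently small power of $n$ in (2.4) gives $a_j>0$.

*Part (iii).* For rapidly decreasing $\mathcal E$, the class $\mathcal C(\mathcal E)$ lies in every $\mathcal C_j$, with $A$ depending on $j$. Thus (ii) gives $a(\mathcal E)\ge m/(2m+b)$.

For each $k$, the proof of (6.13) supplies an $n_k\ge k$ and a finite family of densities whose minimax risk at sample size $n_k$ is at least $2n_k^{-m/(2m+b)-1/k}$. These densities lie below $f_*+\langle x\rangle^{-k}$, and their $m$th derivatives are at most $3B/4$.

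Multiply each by $\chi(\cdot/\rho)$ and renormalize. As $\rho\to\infty$, the modified densities converge to the original ones uniformly and in $L_1$. Estimators may be clipped to a bounded range, so the minimax risk of the finite family converges as well. For large $\rho$, the modified family retains half of the risk bound, has $m$th derivatives at most $B$, and lies below $2f_*+2\langle x\rangle^{-k}$.

Let $\mathcal E_0$ be the pointwise supremum of all these modified densities. For any $j$, those with $k<j$ are finitely many and compactly supported, and the others lie below $2f_*+2\langle x\rangle^{-j}$. So $\mathcal E_0$ is rapidly decreasing. The sample sizes $n_k$ show that $a(\mathcal E)\le m/(2m+b)$ whenever $\mathcal E\ge\mathcal E_0$. ∎

### 6.5. Proof of Lemma 1

Put $h=(q_Le_t)*F$ and $g=q_L*F$. By (6.1) and the Cauchy–Schwarz inequality,

$$J(t)^{1/2}\ge\|h\|_1\ge|\hat q(L(s-t))\phi(s)|\quad\text{for every }s.$$

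This gives both lower bounds.

For the upper bound, write $h=(q*v)_Le_t$, where $\hat v(s)=\chi(s)\phi(t+s/L)$. Let $H$ be the largest of the $|\partial^\alpha\phi(s)|$ in the statement. Integration by parts gives $|v|\le CH\langle x\rangle^{-k}$. Since $k>d$, it follows that $|h|\le CHq_L$. A fixed ball carries half the mass of $F$, so $g\ge cq_L$. Hence $J(t)\le CH^2$. ∎

### 6.6. Construction for Example 4

Let $p_i$ be proportional to $2^{-\gamma i}$ for $i\ge1$, with $\sum p_i=1/4$. Let $\xi$ have characteristic function $(1-|t|)_+$. Independently, let $U_i$ be uniform on

$$D_i=\{\nu^{3/2}:N_i<\nu\le2N_i,\ \nu\in\mathbb N\}.$$

Let $F$ be the mixture that gives weight $3/4$ to $N(0,1)$ and weight $p_i$ to the law of $U_i+2^{-i}\xi$.

Van der Corput's second derivative estimate (Graham and Kolesnik (1991), Theorem 2.2) gives

$$|Ee^{itU_i}|\le C\big(|t|^{1/2}N_i^{-1/4}+|t|^{-1/2}N_i^{-3/4}\big).$$

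Choose integers $N_i\ge2^{i^2}$, with $N_{i+1}\ge16N_i$, so large that this is at most $e^{-t^2/2}$ on $1\le|t|\le2^i$. The characteristic function of component $i$ is then bounded by $2e^{-t^2/2}$ everywhere. This proves the first part of (4.1).

The map $(h,g)\mapsto|h|^2/g$ is convex, so $J$ is at most the mixture of the local power spectra of the components. Component $i$ contributes zero when $|t|\ge2^i+1$, and at most $p_i$ otherwise. Using Lemma 1 for the normal component, we get $J(t)\le C\langle t\rangle^{-\gamma}$. Hence $V\ge cT^{1+\gamma}$.

For the reverse bound, let $i$ be the least integer with $2^{i-1}\ge T$, and let $L\le T$. Put $W=\varepsilon+LZ$ and $I=[N_i^{3/2}/2,\,4N_i^{3/2}]$. Let $s(W)$ be the point of $D_i$ nearest to $W$.

The distance from $W$ to the center of the selected component, which is $0$ or some $U_{i'}$, exceeds $N_i^{1/2}/4$ with probability at most $C2^iN_i^{-1/2}=o(p_i)$. Outside this event, $W\in I$ exactly when component $i$ is selected, and in that case $s(W)=U_i$. By the Cauchy–Schwarz inequality, for $|t|\le T$ and large $T$,

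$$J(t)\ge\frac{|E\,e^{it(\varepsilon-s(W))}1_I(W)|^2}{P(W\in I)}=\frac{|p_i(1-2^{-i}|t|)+o(p_i)|^2}{p_i+o(p_i)}\ge cT^{-\gamma}.$$

Thus $V\le CT^{1+\gamma}$, which completes (4.1). ∎

## References

[1] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

[2] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

[3] Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.*, **49**, 569–609.

[4] Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, 562–579.

[5] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.*, **19**, 633–667 and 668–701.

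[6] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[7] Fan, J. (1992). Deconvolution with supersmooth distributions. *Canadian J. Statist.*, **20**, 155–169.

[8] Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. *Electron. J. Statist.*, **15**, 3394–3427.

[9] Graham, S. W. and Kolesnik, G. (1991). *Van der Corput's Method of Exponential Sums.* Cambridge Univ. Press.

[10] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, **35**, 1535–1558.

[11] Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd edition. Cambridge Univ. Press.

[12] Kovrijkine, O. (2001). Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, **129**, 3037–3047.

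[13] Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, **16**, 63–76.

[14] Wager, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.
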